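# Prediction-Powered Risk Estimation for Arbitrary Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-Powered Adaptive Shrinkage (PAS) is tuned with a risk estimate for linear rules and evaluated with scores that use hidden labels. We ask when such scores can be estimated, for *every* estimator, without those labels. Each problem has $n$ labeled and $N$ unlabeled points, and a black-box predictor is wrong with probability at most $\varepsilon<1/2$. For mean squared error, one spare unlabeled point suffices. We give an explicit risk estimate with bias at most $(2\varepsilon)^{n+1}$, and minimizing it across problems matches the $n$-label Bayes oracle up to the same amount. For general scores there is a sharp threshold at the labeled fraction $n/(n+N)=\varepsilon(3-2\varepsilon)$. Above it, every bounded score can be estimated with exponentially small bias. Below it, even the percentage of problems that an estimator improves can remain undetermined by infinitely many problems.

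## 1. Introduction

Scarce gold-standard labels are needed twice: to compute an estimate, and to learn how good that estimate is. Prediction-Powered Inference (PPI; Angelopoulos et al., 2023) uses machine learning predictions for the first purpose. The PAS method of Li & Ignatiadis (2025) extends PPI to many parallel means through empirical Bayes (EB) shrinkage.

The second purpose appears in their work in two forms. For tuning, they use a risk estimate, CURE, that covers linear rules. For evaluation, they hide 80% of the labels of a complete dataset and report two scores against the complete-data means: the mean squared error (MSE) and the percentage of problems improved. An analyst whose labels are really missing can compute neither.

When can these scores be estimated from the observed data alone, whatever the estimator? The obstacle is a count. The MSE of a rule that uses $n$ labels involves $n+1$ labels, and the percentage improved involves $n+N$. Additional problems reveal only the joint law of $n$ labels. We determine when predictions can supply the rest. Our contributions are:

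1. We construct the **S**igned **P**rediction-**A**ided **R**isk **E**stimate (SPARE). It estimates the MSE of any bounded rule with exponentially small bias, without a likelihood or known moments. The underlying estimator is exactly optimal at every $n$.

2. We show that minimizing SPARE competes with any finite class of rules and, up to an exponentially small term, with the Bayes oracle that uses all $n$ labels. This covers PAS with per-problem sample moments, which the original theory does not.

3. We prove that all bounded scores can be estimated when the labeled fraction exceeds $\varepsilon(3-2\varepsilon)$. This threshold is sharp already for binary labels and the percentage improved.

## 2. Preliminaries and Notation

### 2.1 PPI and PAS

Let $\mathcal X$ be a standard Borel space, let labels lie in $[0,1]$, and fix a predictor $f:\mathcal X\to[0,1]$. Write $\bar Y$ for the labeled mean, and $\bar Z^f,\tilde Z^f$ for the mean predictions on the labeled and unlabeled points. The PAS estimate for problem $j$ is
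$$\omega_j\{\bar Y_j+\lambda_j(\tilde Z_j^f-\bar Z_j^f)\}+(1-\omega_j)\tilde Z_j^f,\qquad \omega_j=\frac{\omega}{\omega+\tilde\sigma_j^2}.\tag{1}$$
Here $\lambda_j$ and $\tilde\sigma_j^2$ depend on second moments, and $\omega$ minimizes CURE. The existing guarantees require these moments to be known or, in the UniPAS variant, pooled across problems. Estimating them within each problem makes (1) nonlinear in the labels.

### 2.2 The Compound Evaluation Setting

Put $k=n+N$, with $n,N\ge1$.

**Assumption 2.1 (Prior and sampling).** Distributions $P_1,\dots,P_m$ are iid from an unknown prior $\Pi$. A problem with distribution $P$ has complete data $W_i=(X_i,Y_i)$, $i\le k$, drawn iid from $P$ and independently of other problems. We observe
$$D=(W_1,\dots,W_n,X_{n+1},\dots,X_k).$$

**Assumption 2.2 (Accuracy).** The prior is supported on $\mathcal P_\varepsilon=\{P:\varepsilon_P\le\varepsilon\}$, where $\varepsilon_P=P(Y\ne f(X))$.

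Assumption 2.2 concerns exact agreement, so it suits classes and ratings. A probabilistic prediction can be rounded to define $f$ while the rules still use it unrounded. The errors may depend on the covariates in any way, and differently in each problem.

For a single problem, let $\theta$ and $\sigma^2$ be the mean and variance of $Y$. Let $\dot\theta=k^{-1}\sum_{i\le k}Y_i$ be the pseudo-ground truth.

**Definition 2.3.** A *score* is a measurable function $H$ of the complete data with $|H|\le1$. The *bias* of a statistic $\widehat H(D)$ at $P$ is $\mathbb E_P\widehat H-\mathbb E_PH$.

**Example 2.4.** For a rule $h$, the two benchmark scores are $(h(D)-\dot\theta)^2$ and
$$I_h=\mathbf 1\{|h(D)-\dot\theta|<|\bar Y-\dot\theta|\}.$$

If $\widehat H$ is bounded, its average over problems differs from that of $H$ by at most the worst-case bias plus $O_P(m^{-1/2})$. Bias is therefore the error that survives as $m\to\infty$ with $n$ and $N$ fixed.

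## 3. Statistical Guiding Principles & Prior Work

**Holding out a label.** Aurora (Ignatiadis et al., 2023) regresses one replicate on the others. It needs no likelihood, but its benchmark is an average of Bayes rules that each use $n-1$ labels. Already in their normal example, the resulting loss decays only polynomially in $n$. Kawano et al. (2026) debias cross-validation for prediction-powered estimators, assuming that the training fits center on the full-sample fit.

**Exploiting a binary likelihood.** The binomial Bayes rule depends on an unidentified $(n+1)$-th moment (Robbins, 1956). Chen & Lei (2025) give alternating-sum risk estimates for arbitrary functions of a binomial count. Theirs is the closest precursor of Section 4: without covariates and with $f\equiv0$, our formula for the score $Y_{n+1}h$ agrees with their operator $\mathcal T_2$ at counts below $n$.

Li & Yang (2026) treat binary labels with monotone regression functions and a covariate law common to all problems. They bound the regret for these functions by $2^{-n}$ when $m=\infty$, and leave a finite-$m$ procedure open. We replace their structural conditions by Assumption 2.2, so the models are not nested, and we work at finite $m$.

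**Inverting label noise.** If a prediction were the true bit flipped independently with known probability $\varepsilon$, a signed combination of total weight $1/(1-2\varepsilon)$ would undo the noise (Warner, 1965; Natarajan et al., 2013). We obtain the same factor for unknown, covariate-dependent errors.

**Sampling the mistakes.** Split $P=C+T$, where $C$ is the restriction of $P$ to $\{y=f(x)\}$. Let $F$ be the image of $T$ under $(x,y)\mapsto(x,f(x))$. Then $C$ has mass $1-\varepsilon_P$, while $T$ and $F$ each have mass $\varepsilon_P$. An unlabeled point with its predicted label has law $C+F$. A labeled mistake supplies a draw from $T$ or, if we revert its label to the prediction, from $F$. Reverted mistakes can thus cancel the unwanted part of an imputed point.

Formally, we must approximate $(C+T)^k$ by a polynomial divisible by $(C+F)^N$. This is a weighted approximation problem of the kind studied by Pritsker & Varga (1998). Complex analysis plays a similar role in population recovery (Polyanskiy et al., 2017). Our threshold reflects the known frequency range of powers of a Blaschke factor (Szehr & Zarouf, 2020); we prove the estimates we need.

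The lower bounds draw on limited independence and indistinguishability (Benjamini et al., 2012; Bogdanov et al., 2016). They also use additive secret sharing (Benaloh & Leichter, 1988) and input masking (Feige et al., 1994).

## 4. The Signed Prediction-Aided Risk Estimate

### 4.1 The Within Problem Stage

Consider a score of $W_1,\dots,W_{n+1}$. It may also depend on the remaining covariates $V=(X_{n+2},\dots,X_k)$. Average it over permutations of the first $n+1$ points, which preserves its expectation.

Let $S$ be the number of mistakes among the labeled points. For $u\le S$, keep the true labels on $u$ of these mistakes, give all other points among the first $n+1$ their predicted labels, and evaluate the score. Let $\bar H_u$ be the average over all choices of the $u$ mistakes. Define
$$\widehat H=\binom nS^{-1}\sum_{u=0}^S(-1)^{S-u}\binom{n+1}{u}\bar H_u.\tag{2}$$
The coefficients sum to one and do not involve $\varepsilon$. Their absolute values sum to $w(S)$, where
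$$w(s)=\binom ns^{-1}\sum_{u\le s}\binom{n+1}u.$$
If the score is the mean of the $n+1$ labels, (2) is a PPI estimator: the mean prediction plus the mean labeled residual.

**Theorem 4.1.** *For every such score and every $P$,*
$$|\mathbb E_P\widehat H-\mathbb E_PH|\le(2\varepsilon_P)^{n+1},\qquad \mathbb E_P|\widehat H|\le\mathbb E_Pw(S)=\sum_{i=0}^n(2\varepsilon_P)^i.$$

Now let $h$ be any $[0,1]$-valued rule based on $D^-=(W_1,\dots,W_n,V)$. Only the unlabeled point $X_{n+1}$ is set aside. The score $H_h=(h(D^-)-Y_{n+1})^2$ has mean $\mathbb E_P(h-\theta)^2+\sigma^2$. For $n\ge2$, let $\hat\sigma^2$ be the sample variance of the labels and put
$$\mathrm{SPARE}(h)=\widehat{H_h}-\hat\sigma^2.$$
Applying Theorem 4.1 to $2H_h-1$ gives
$$\big|\mathbb E_P\,\mathrm{SPARE}(h)-\mathbb E_P(h-\theta)^2\big|\le\tfrac12(2\varepsilon_P)^{n+1}.\tag{3}$$
The rule need not be linear, continuous or stable.

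### 4.2 The Across Problem Stage

Given a finite class $\mathcal H$ of rules, select
$$\hat h\in\arg\min_{h\in\mathcal H}\frac1m\sum_{j=1}^m\widehat{H_h}(D_j),\qquad\text{and report }\hat\theta_j=\hat h(D_j^-).\tag{4}$$

The sum (2) need not be enumerated. Draw $u\le S$ with probability proportional to $\binom{n+1}u$, then draw the $u$ mistakes and a permutation uniformly. Return $\frac12+(-1)^{S-u}w(S)(H_h-\frac12)$, evaluated on the resulting dataset. This costs one evaluation of $h$ and has the same mean. Like (2), it lies within $w(S)/2$ of $\frac12$, so Theorem 5.1 applies to it too.

## 5. Optimality

Write $\mathcal B_m=\mathbb E[m^{-1}\sum_j(\hat\theta_j-\theta_j)^2]$ for the Bayes risk of (4), and $\mathcal B(h)$ for that of a fixed rule. Let $\mathcal B^*$ be the risk of the oracle $\mathbb E_\Pi[\theta\mid D^-]$.

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold with $\gamma=1-2\varepsilon>0$. Put $\delta_n=\gamma^{-1}(1-\gamma^2)^{(n+1)/2}$.*

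*(a) For every $m$ and every finite $\mathcal H$,*
$$\mathcal B_m\le\min_{h\in\mathcal H}\mathcal B(h)+\frac{10}{\gamma}\sqrt{\frac{\log(2|\mathcal H|)}m}+3\delta_n.$$

*(b) There are classes $\mathcal H_m$, not depending on $\Pi$ or $\varepsilon$, for which*
$$\limsup_{m\to\infty}\mathcal B_m\le\mathcal B^*+(2\varepsilon)^{n+1}.$$

For example, $\mathcal H$ may contain $\bar Y$ and the rules (1) on a grid of $\omega$, computed from $D^-$ with per-problem sample moments and clipped to $[0,1]$.

**Remark 5.2.** If the target is $\dot\theta$, no point needs to be set aside. For a rule $h(D)$ that is symmetric in the unlabeled covariates, take
$$H_h=\Big(h(D)-\frac{n\bar Y+NY_{n+1}}k\Big)^2.$$
By symmetry, its mean differs from $\mathbb E(h-\dot\theta)^2$ by a quantity that does not depend on $h$. Theorem 5.1 then holds with the same proof and the oracle $\mathbb E_\Pi[\dot\theta\mid D]$.

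All our lower bounds use binary labels, $\mathcal X=\mathbb N$ and $f\equiv0$. They transfer to any binary predictor on an infinite space, since it is constant on an infinite subset.

**Theorem 5.3.** *Let $0<\varepsilon\le1/2$. There is a score $H^\star$ with the following properties. For any statistic $\widehat H(D)$, let $\beta$ be its largest absolute bias for $H^\star$ over $\mathcal P_\varepsilon$, and suppose $A=\sup_{P\in\mathcal P_\varepsilon}\mathbb E_P|\widehat H|<\infty$.*

*(a) We have $\beta+(1-2\varepsilon)^NA\ge1$.*

*(b) If $N=1$, then $\beta\ge(2\varepsilon)^{n+1}$. Moreover, for every $m$, every procedure for estimating $\dot\theta_1,\dots,\dot\theta_m$ has worst-case excess Bayes risk at least $(2\varepsilon)^{n+1}/\{4(n+1)^2\}$.*

For $N=1$, Theorem 4.1 shows that (2) attains both bounds on $\beta$ with equality. In that case the base $2\varepsilon$ of the regret in Remark 5.2 is also exact.

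## 6. Scores That Use All Hidden Labels

The improvement indicator $I_h$ does not reduce to $n+1$ labels. For such scores the labeled fraction is decisive.

**Theorem 6.1 (Sharp threshold).** *Fix $0<\varepsilon<1/2$, and let $k\to\infty$ with $n/k\to\alpha\in[0,1]$.*

*(a) Suppose $\alpha>\varepsilon(3-2\varepsilon)$. There is $c=c(\alpha,\varepsilon)>0$ such that, for all large $k$, every score has a bounded estimator satisfying, for all $P\in\mathcal P_\varepsilon$,*
$$|\mathbb E_P\widehat H-\mathbb E_PH|\le e^{-ck},\qquad \mathbb E_P|\widehat H|\le\frac{1+e^{-ck}}{(1-2\varepsilon)^N}.$$

*(b) Suppose $\alpha<\varepsilon(3-2\varepsilon)$. For all large $k$, there are priors $\Pi^\pm$ on $\mathcal P_\varepsilon$ under which $D$ has exactly the same law, together with a score $H$ and a real-valued rule $h$, such that*
$$\mathbb E^\pm H\to\pm1,\qquad \mathbb E^+I_h-\mathbb E^-I_h\to c'(\alpha,\varepsilon)>0.$$

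The minimax bias of the hardest score thus jumps from $1-o(1)$ to exponentially small. In part (b), no number of problems distinguishes the two priors.

To see where the threshold comes from, note that the main terms of $(C+T)^k$ are $T^uC^d$ with $d\approx(1-\varepsilon)k$. The proof approximates $C^d$ by a multiple of $(C+F)^N$ once $d$ exceeds $N/(1-2\varepsilon)$. This requires $N/k<(1-\varepsilon)(1-2\varepsilon)$, which is the stated condition.

The factor $(1-2\varepsilon)^{-N}$ is optimal by Theorem 5.3(a). Its proof also shows that the hardest score needs at least a constant multiple of $(1-2\varepsilon)^{-2N}$ problems. For large $N$, part (a) is therefore mainly an identification result. SPARE pays this factor for only one point.

## 7. Numerical Illustration

We ran no experiments. The table evaluates our formulas at the accuracies and approximate smallest labeled sample sizes of Li & Ignatiadis (2025). It treats their pooled accuracies as if they held in every problem.

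| Predictor | $\varepsilon$ | $n$ | $(2\varepsilon)^{n+1}$ | $1/(1-2\varepsilon)$ | $\varepsilon(3-2\varepsilon)$ |
|---|---|---|---|---|---|
| BERT-base | 0.325 | 40 | $2\times10^{-8}$ | 2.86 | 0.76 |
| BERT-tuned | 0.212 | 40 | $5\times10^{-16}$ | 1.74 | 0.55 |
| ResNet50 | 0.17 | 30 | $3\times10^{-15}$ | 1.52 | 0.45 |

The bias for MSE is negligible in all three cases, although the sampling term in Theorem 5.1(a) is not at $m\le200$. A 20% labeled fraction lies below all three thresholds. Crossing the threshold at that fraction would take an error rate below about 7%.

## 8. Conclusion

PAS uses predictions to reduce variance and to provide a shrinkage target. They can also replace the labels needed to evaluate an estimator. Accuracy above one half suffices for the MSE of any rule, while arbitrary scores require a labeled fraction of $\varepsilon(3-2\varepsilon)$.

The rule in Theorem 6.1(b) is constructed for the proof, so the percentage improved by a particular rule such as PAS may be estimable below the threshold. We also do not claim that accuracy above one half is necessary for MSE when $N>1$.

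## Appendix A. Proofs of the Upper Bounds

For a symmetric score of $r$ points and finite signed measures $\mu_i$, write
$$\langle\mu_1\cdots\mu_r\rangle=\int H\,d(\mu_1\otimes\cdots\otimes\mu_r).$$
This form is symmetric and multilinear, so homogeneous polynomial identities of degree $r$ hold inside the brackets. Its absolute value is at most the product of the total variation norms.

Partition the labeled indices into fixed sets of sizes $l$, $u$ and $n-l-u$. Take the indicator that the first set is predicted correctly and the other two consist of mistakes. Multiply it by $H$, evaluated with true labels on the second set and predicted labels elsewhere. By independence, this statistic $M_{l,u}$ satisfies
$$\mathbb E_PM_{l,u}=\langle C^lT^uF^{n-l-u}(C+F)^{r-n}\rangle,\qquad \mathbb E_P|M_{l,u}|\le(1-\varepsilon_P)^l\varepsilon_P^{n-l}.\tag{5}$$

### A.1 Proof of Theorem 4.1

Condition on $V$ and take $r=n+1$. Summing (5) over the possible sets of mistakes gives
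$$\mathbb E_P[\mathbf 1\{S=s\}\bar H_u]=\binom ns\langle C^{n-s}T^uF^{s-u}(C+F)\rangle.$$
The sum over $s$ telescopes:
$$\begin{aligned}
\mathbb E_P\widehat H&=\sum_{u=0}^n\binom{n+1}u\Big\langle T^u(C+F)\sum_{s=u}^nC^{n-s}(-F)^{s-u}\Big\rangle\\
&=\sum_{u=0}^{n+1}\binom{n+1}u\big\langle T^u\{C^{n+1-u}-(-F)^{n+1-u}\}\big\rangle\\
&=\langle(C+T)^{n+1}\rangle-\langle(T-F)^{n+1}\rangle.
\end{aligned}$$
The first term is $\mathbb E_PH$. The second is at most $(2\varepsilon_P)^{n+1}$ in absolute value.

Substituting the numbers $(1-\varepsilon_P,\varepsilon_P,-\varepsilon_P)$ for $(C,T,F)$ in the same polynomial identity gives
$$(1-2\varepsilon_P)\mathbb E_Pw(S)=1-(2\varepsilon_P)^{n+1}.$$
This proves the formula for $\mathbb E_Pw(S)$, by continuity at $\varepsilon_P=1/2$. Finally, $|\widehat H|\le w(S)$. ∎

### A.2 Proof of Theorem 5.1

**Step 1: Bound the weights.** Expanding the binomial coefficients,
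$$w(s)=(n+1)\sum_{i=0}^s\frac{s(s-1)\cdots(s-i+1)}{(n-s+1)\cdots(n-s+i+1)}.$$
Thus $w$ is increasing. For $s\le n/2$, comparison with a geometric series and evaluation at $\lfloor n/2\rfloor$ give
$$w(s)\le\frac{n+1}{n+1-2s},\qquad w(s)\le\frac{2^n}{\binom n{\lfloor n/2\rfloor}}\le\sqrt{2(n+1)}.$$
The first bound is at most $2/\gamma$ unless $s>n\varepsilon+n\gamma/4$. By Hoeffding's inequality,
$$\mathbb E[w(S)^2\mathbf 1\{S\le n/2\}]\le4\gamma^{-2}+2(n+1)e^{-n\gamma^2/8}\le12\gamma^{-2}.\tag{6}$$
Also,
$$\mathbb E_P[w(S)\mathbf 1\{S>n/2\}]\le2^{n+1}\sum_{s\ge(n+1)/2}\varepsilon_P^s(1-\varepsilon_P)^{n-s}\le\frac{\{4\varepsilon_P(1-\varepsilon_P)\}^{(n+1)/2}}{1-2\varepsilon_P}\le\delta_n.\tag{7}$$

**Step 2: Compare the criterion with the loss.** Let $G_j(h)=\widehat{H_h}(D_j)-(h(D_j^-)-\theta_j)^2$, with average $\bar G(h)$. Centering both terms at $\frac12$ gives $|G_j(h)|\le(w(S_j)+1)/2\le w(S_j)$. As in (3), $\mathbb E\bar G(h)$ lies within $\frac12(2\varepsilon)^{n+1}$ of a number that does not depend on $h$.

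By (4), the average loss of $\hat h$ exceeds that of any $h\in\mathcal H$ by at most $\bar G(h)-\bar G(\hat h)$. Hence
$$\mathcal B_m-\min_h\mathcal B(h)\le(2\varepsilon)^{n+1}+\mathbb E\max_h|\bar G(h)-\mathbb E\bar G(h)|.\tag{8}$$

**Step 3: Control the maximum.** For iid terms bounded in absolute value by an envelope $\Lambda$, symmetrization and the sub-Gaussian maximal inequality (Boucheron et al., 2013) bound such an expected maximum by
$$2\sqrt{2\,\mathbb E[\Lambda^2]\log(2|\mathcal H|)/m}.\tag{9}$$
Apply (9) and (6) to $G_j\mathbf 1\{S_j\le n/2\}$. By (7), the remaining part contributes at most $2\delta_n$. Since $2\sqrt{24}<10$ and $(2\varepsilon)^{n+1}\le\delta_n$, part (a) follows.

**Step 4: Approximate the oracle.** Take a countable algebra generating the Borel sets of the data space. Enumerate its simple functions with rational values in $[0,1]$, and let $\mathcal H_m$ contain the first $m$. For Remark 5.2, symmetrize them in the unlabeled covariates.

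These functions approximate the oracle in $L^2$ under every prior, so $\min_{\mathcal H_m}\mathcal B(h)\to\mathcal B^*$. By (9) with $\Lambda=2^{n+1}$, the last term of (8) tends to zero. ∎

### A.3 Proof of Theorem 6.1(a)

**Step 1: A space of rational functions.** Put
$$\rho=\frac{\varepsilon}{1-\varepsilon},\qquad b(z)=\frac{z-\rho}{1-\rho z}.$$
Then $|b|=1$ on the unit circle, $b(1)=1$ and $b'(1)=1/(1-2\varepsilon)$.

Let $\mathbb H$ be the Hardy space of series $g=\sum_{l\ge0}g_lz^l$ with $\|g\|^2=\sum|g_l|^2<\infty$. The subspace $b^N\mathbb H$ consists of the functions vanishing to order $N$ at $\rho$. Since $z^i/(1-\rho z)^{i+1}$ represents the functional $g\mapsto g^{(i)}(\rho)/i!$, its orthogonal complement is
$$\mathcal M=\{Q(z)/(1-\rho z)^N:\ \deg Q<N\}.$$

Fix $1<R<1/\rho$. For $g\in\mathcal M$, the function $g/b^N=Q/(z-\rho)^N$ expands in negative powers on $|z|>\rho$. Its mean square on $|z|=R$ is therefore at most $\|g\|^2$. The identity
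$$|b(z)|^2-1=\frac{(1-\rho^2)(|z|^2-1)}{|1-\rho z|^2}$$
shows that $|b|\le b(R)$ on that circle. Hence $\sum_l|g_l|^2R^{2l}\le b(R)^{2N}\|g\|^2$, and
$$\sum_{l\ge d}|g_l|^2\le\tau_d^2\|g\|^2,\qquad \tau_d=R^{-d}b(R)^N.\tag{10}$$

**Step 2: Approximate $C^d$.** Suppose $\tau_d\le1/2$. By (10), every $g\in\mathcal M$ satisfies
$$|g_d|\le2\tau_d\Big(\sum_{l<d}|g_l|^2\Big)^{1/2}.$$
So there is a vector $a$ with $\|a\|_2\le2\tau_d$ and $g_d=\sum_{l<d}a_lg_l$ on $\mathcal M$. It can be taken real because $\mathcal M$ has a real basis. The polynomial $z^d-\sum_{l<d}a_lz^l$ is orthogonal to $\mathcal M$, so it factors as
$$z^d-\sum_{l<d}a_lz^l=(z-\rho)^N\sum_{l=0}^{d-N}p_{d,l}z^l.$$
The Laurent coefficients of $1/(z-\rho)$ on the unit circle have absolute sum $1/(1-\rho)$. Thus
$$\|a\|_1\le2\sqrt d\,\tau_d,\qquad\sum_l|p_{d,l}|\le(1+\|a\|_1)(1-\rho)^{-N}.\tag{11}$$
Formally substitute $z=-\rho C/F$ and multiply by $(-F/\rho)^d$:
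$$C^d-\sum_{l<d}a_lC^l(-F/\rho)^{d-l}=(C+F)^N\sum_lp_{d,l}C^l(-F/\rho)^{d-N-l}.\tag{12}$$
For $P\in\mathcal P_\varepsilon$, both $C$ and $F/\rho$ have mass at most $1-\varepsilon_P$.

**Step 3: Assemble the estimator.** The hypothesis gives $\eta>0$ with
$$\frac{1-\alpha}{1-2\varepsilon}<1-\varepsilon-\eta.$$
As $R\downarrow1$, we have $\log b(R)/\log R\to1/(1-2\varepsilon)$. We can therefore fix $R$ and $c_1>0$ so that $\tau_d\le e^{-c_1k}$ for all large $k$ and all $d\ge(1-\varepsilon-\eta)k$.

Symmetrize $H$, use (5) with $r=k$, and define
$$\widehat H=\sum_{u\le(\varepsilon+\eta)k}\binom ku\sum_{l=0}^{n-u}p_{k-u,l}(-1/\rho)^{n-u-l}M_{l,u}.$$
Compare its mean with $\mathbb E_PH=\sum_u\binom ku\langle T^uC^{k-u}\rangle$. By (5), (11) and (12), the retained term with index $u$ has error at most
$$2\sqrt k\,e^{-c_1k}\binom ku\varepsilon_P^u(1-\varepsilon_P)^{k-u}.$$
The omitted terms total at most $e^{-2\eta^2k}$ by Hoeffding's inequality. The bias is thus at most $2\sqrt k\,e^{-c_1k}+e^{-2\eta^2k}$.

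Similarly, (5) and (11) give
$$\mathbb E_P|\widehat H|\le\frac{1+2\sqrt k\,e^{-c_1k}}{\{(1-\rho)(1-\varepsilon_P)\}^N}\le\frac{1+2\sqrt k\,e^{-c_1k}}{(1-2\varepsilon)^N}.$$
Any positive $c<\min(c_1,2\eta^2)$ works. ∎

## Appendix B. Proofs of the Lower Bounds

Here $f\equiv0$ and labels are binary. Write $K=\sum_{i\le k}Y_i$ and $S=\sum_{i\le n}Y_i$, and let $B\sim\mathrm{Bin}(N,\varepsilon)$. Call a function $\psi$ on $\{0,\dots,k\}$ *invisible* if
$$\mathbb E\psi(s+B)=0\qquad\text{for }s=0,\dots,n.$$

### B.1 Encoding a Hint in the Covariates

**Lemma B.1.** *Let $J$ be finite, let $q\ge k$ be an integer, and put $\pi_q=\prod_{i<k}(1-i/q)$. There is a statistic $Z$ of $X_1,\dots,X_k$, with values in $(J\times\{\pm1\})\cup\{*\}$, with the following property. Whenever $\sum_{t\in J}|\psi_t|\le1$ pointwise, there are finitely supported priors $\Pi^\pm$ on distributions with $\varepsilon_P=\varepsilon$ such that*
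$$\mathbb P^\pm\{Z=(t,\xi)\mid Y_1,\dots,Y_k\}=\frac{\pi_q}2\{|\psi_t(K)|\pm\xi\psi_t(K)\}.\tag{13}$$
*The conditional law of $D$ given $(Y_1,\dots,Y_n,Z)$ is the same under both priors. In particular, if every $\psi_t$ is invisible, $D$ has the same law under both.*

*Proof.* Identify the range of $Z$ with a finite cyclic group. A *name* is a pair $v=(i,a)\in\{1,\dots,q\}\times\{0,1\}$, and $i$ is its *index*. Draw the latent variables of a problem as follows.

- Draw independent uniform bits $r_i$, and set $y(i,a)=a\oplus r_i$.
- For each set $\Gamma$ of $k$ names with distinct indices, put $K_\Gamma=\sum_{v\in\Gamma}y(v)$. Independently set $Z_\Gamma=(t,\xi)$ with probability $\frac12\{|\psi_t(K_\Gamma)|\pm\xi\psi_t(K_\Gamma)\}$, and $Z_\Gamma=*$ otherwise.
- For each $\Gamma$, independently draw group elements $(z_{\Gamma,v})_{v\in\Gamma}$, called *shares*, uniformly subject to having sum $Z_\Gamma$.

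These variables define $P$. An observation draws a uniform index $i$ and an independent $Y\sim\mathrm{Bernoulli}(\varepsilon)$. Its name is $v=(i,Y\oplus r_i)$, so $y(v)=Y$. Its covariate is $X=(v,(z_{\Gamma,v})_{\Gamma\ni v})$, coded as an integer.

Let $\Omega$ be the event that the $k$ indices are distinct. It has probability $\pi_q$ and is independent of the labels. On $\Omega$, the observed names form a set $\Gamma$ with $K_\Gamma=K$, and we let $Z$ be the sum of its shares. Off $\Omega$, let $Z=*$. This gives (13).

Any proper subset of the shares of one set is uniform and independent of that set's hint. Off $\Omega$, no set is fully observed, so the law of the data there does not depend on the sign of the prior. On $\Omega$, exactly one set is fully observed. Given $\Omega$, all labels and $Z$, the bits $r_i$ make the names uniform subject to distinct indices. The observed shares are uniform subject to the single constraint that determines $Z$. This conditional law depends on neither the labels nor the sign.

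Given the labels, the probability of $\Omega\cap\{Z=*\}$ does not depend on the sign either. This proves the assertion about conditional laws. The last assertion follows by averaging (13) over the hidden labels. ∎

### B.2 Proof of Theorem 5.3

Let $J$ have one element. Set $H^\star=\xi(-1)^K$ when $Z=(t,\xi)$, and $H^\star=0$ otherwise. Coding different values of $q$ in disjoint subsets of $\mathbb N$ makes this a single score for all $q$. By (13),
$$\mathbb E^\pm H^\star=\pm\pi_q\,\mathbb E[(-1)^K\psi(K)].$$

**Part (a).** Take $\psi(K)=(-1)^K$ and put $\lambda=(1-2\varepsilon)^N$. Then $\mathbb E\psi(s+B)=(-1)^s\lambda$. By Lemma B.1, the two laws of $D$ satisfy $|\mathbb D^+-\mathbb D^-|\le\lambda(\mathbb D^++\mathbb D^-)$ as measures. Therefore
$$2\pi_q-2\beta\le\mathbb E^+\widehat H-\mathbb E^-\widehat H\le2\lambda A.$$
Let $q\to\infty$.

The Hellinger affinity of these two laws is at least $\sqrt{1-\lambda^2}$. Their $m$-fold products are thus within total variation distance $\lambda\sqrt m$, which proves the claim about the number of problems in Section 6.

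**Part (b).** Take $\psi(K)=(-1)^K\rho^{k-K}$, where $\rho=\varepsilon/(1-\varepsilon)\le1$. For $N=1$ it is invisible, because $(1-\varepsilon)\rho=\varepsilon$. Since $\mathbb E\rho^{k-K}=(2\varepsilon)^k$, we obtain $\beta\ge\pi_q(2\varepsilon)^k$.

The event $\{Z\ne*\}$ has probability $\pi_q(2\varepsilon)^k$. On it, $\xi=\pm(-1)^K$ almost surely under $\Pi^\pm$. The hidden label is then determined by $D$, with opposite values under the two priors, so the posterior means of $\dot\theta$ differ by $1/k$.

Excess Bayes risk is the mean squared distance from the posterior mean, and the data have the same law under both priors. The average of the two excess risks is therefore at least $\pi_q(2\varepsilon)^k/(4k^2)$. Let $q\to\infty$ and recall that $k=n+1$. ∎

### B.3 Proof of Theorem 6.1(b)

We use $\rho$, $b$, $\mathbb H$ and $\mathcal M$ from Appendix A.3.

**Step 1: Construct invisible functions.** If $g=Q/(1-\rho z)^N\in\mathcal M$, then $\psi(K)=(-1)^Kg_{k-K}$ is invisible. Indeed,
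$$\mathbb E\psi(s+B)=(-1)^s(1-\varepsilon)^N\sum_{i=0}^N\binom Ni(-\rho)^ig_{k-s-i}.$$
The sum is the coefficient of $z^{k-s}$ in $Q$. It vanishes for $s\le n$, since then $k-s\ge N$.

**Step 2: Localize them.** Write $b(e^{\mathrm i\vartheta})=e^{\mathrm i\Theta(\vartheta)}$, with $\Theta$ smooth and $\Theta'(0)=1/(1-2\varepsilon)$. The hypothesis says that $(1-\alpha)\Theta'(0)>1-\varepsilon$. Choose $0<\eta<\varepsilon/2$ and $0<\vartheta_0<\pi$ so that, for large $k$,
$$N\Theta'(\vartheta)\ge(1-\varepsilon+2\eta)k\qquad\text{for }|\vartheta|\le\vartheta_0.$$

Let $\phi$ be the self-convolution of a smooth, even, nonnegative bump supported in $[-\vartheta_0/2,\vartheta_0/2]$, normalized by $\phi(0)=1$. Its Fourier coefficients $\varphi(l)$ are even, nonnegative and rapidly decreasing. They sum to one, and $\varphi(0)>0$. Since $\phi(\pi)=0$,
$$\sum_{l\ge0}(-1)^l\varphi(l)=\varphi(0)/2.\tag{14}$$

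Put $J=\{t\in\mathbb Z:|t-\varepsilon k|\le\eta k\}$ and $v_t(\vartheta)=e^{\mathrm i(k-t)\vartheta}\phi(\vartheta)$. We claim that $v_t$ is within $O(k^{-2})$ of $\mathcal M$ in $L^2$ of the circle, uniformly over $t\in J$. The orthogonal complement of $\mathcal M$ in that space has the orthonormal basis
$$\{z^r:r<0\}\cup\{b^Nz^r:r\ge0\}.$$

The coefficients of $v_t$ on the first family have $\ell^2$ norm $O(k^{-2})$, because $k-t\ge k/4$ and $\varphi$ decreases rapidly. Its coefficient on $b^Nz^r$ is
$$\frac1{2\pi}\int\phi(\vartheta)e^{-\mathrm i\Phi(\vartheta)}d\vartheta,\qquad \Phi(\vartheta)=N\Theta(\vartheta)+(r-k+t)\vartheta.$$
On the support of $\phi$, we have $\Phi'\ge\eta k+r$, and each higher derivative is $O(k)$. Three integrations by parts bound the coefficient by $O((k+r)^{-3})$. Summing the squares proves the claim.

Let $g^{(t)}$ be the projection of $v_t$ onto $\mathcal M$. Its coefficients are real, and $g^{(t)}_{k-K}=\varphi(K-t)+O(k^{-2})$ uniformly over $t\in J$ and $0\le K\le k$. For a sufficiently large constant $c_2$, the functions
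$$\psi_t(K)=\frac{(-1)^{K-t}g^{(t)}_{k-K}}{1+c_2/k}$$
are invisible and satisfy $\sum_t|\psi_t|\le1$. Uniformly in $K$, they also satisfy
$$\sum_{t\in J}\big|\psi_t(K)-(-1)^{K-t}\varphi(K-t)\big|=O(1/k).\tag{15}$$
Apply Lemma B.1 with $q=k^3$. The resulting priors give $D$ the same law, and $\pi_q\to1$.

**Step 3: An undetermined score.** Let $H=\xi(-1)^{K-t}$ when $Z=(t,\xi)$, and $H=0$ otherwise. For each fixed $l$, we have $\mathbb P(K-l\in J)\to1$. By (13), (15) and dominated convergence,
$$\mathbb E^\pm H=\pm\pi_q\sum_{l\in\mathbb Z}\varphi(l)\,\mathbb P(K-l\in J)+O(1/k)\to\pm1.$$

**Step 4: The percentage improved.** For each $t\in J$, fix an irrational $\mu_t\in((t-1)/k,t/k)$. Define
$$h(D)=\begin{cases}2\mu_t-\bar Y,&\text{if }Z=(t,\xi)\text{ and }\xi=\operatorname{sign}(\mu_t-\bar Y),\\ \bar Y,&\text{otherwise.}\end{cases}$$
In the second case $I_h=0$. In the first, $I_h=1$ exactly when $\dot\theta=K/k$ and $\bar Y$ lie on opposite sides of $\mu_t$. For fixed labels, the value of $I_h$ at $Z=(t,1)$ minus its value at $Z=(t,-1)$ is therefore
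$$\mathbf 1\{K\ge t\}-\mathbf 1\{\bar Y>\mu_t\}.$$
The second indicator depends only on $S$, so invisibility makes it orthogonal to $\psi_t(K)$. By (13), (15) and (14),
$$\begin{aligned}
\mathbb E^+I_h-\mathbb E^-I_h&=\pi_q\sum_{t\in J}\mathbb E[\psi_t(K)\mathbf 1\{K\ge t\}]\\
&=\pi_q\sum_{l\ge0}(-1)^l\varphi(l)\,\mathbb P(K-l\in J)+O(1/k)\;\longrightarrow\;\frac{\varphi(0)}2>0.
\end{aligned}$$
This completes the proof. ∎
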